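# Rank reduction can accelerate the method of Broyden: dimension-free bounds for scaled initial Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Broyden Rank Reduction method of van de Rotten and Verduyn Lunel saves memory by deleting small singular values from the accumulated update matrix. We ask what these singular values do when they are kept. Suppose that $g'$ is Lipschitz at a nonsingular zero $x^*$ of $g$, and that the initial matrix is a nonzero multiple of $g'(x^*)$ up to a term of bounded rank. We consider runs that converge at a uniform linear rate with bounded inverses. This is automatic near $x^*$ if the relative error of the initial matrix is less than $1/2$.

With constants independent of the dimension, the method of Broyden then reaches the error $e^{-L}$ in at most $C\exp\sqrt{\log L\,\log\log L}$ iterations. For a smooth map on $\ell^2$ it needs at least $\exp(c\sqrt{\log L})$ iterations, even when started with the exact Jacobian at the zero. If instead all singular values up to $\|s_k\|^\alpha$ are deleted, where $s_k$ is the current step and $0<\alpha<1$, then $O(\log^2L)$ iterations and $O(\log L)$ stored vectors suffice. The memory bound is sharp for this method.

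**Keywords**

Broyden, limited memory, rank reduction, singular values, dimension-free convergence, R-order.

## 1 Introduction

Discretized integral equations and period maps lead to systems $g(x)=0$ whose dimension $n$ far exceeds the number of function evaluations one can afford. For such systems a convergence bound should not depend on $n$. The method of Broyden [2] uses one evaluation per iteration:

$$s_k=-B_k^{-1}g(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\frac{g(x_{k+1})s_k^T}{s_k^Ts_k}.$$

Its storage is determined by the rank of the update matrix $Q_k=B_k-B_0$.

In 1973 Broyden, Dennis and Moré [3] proved local q-superlinear convergence. In 1979 Gay [4] proved termination within $2n$ steps on linear problems, and deduced $2n$-step quadratic convergence on nonlinear ones. The termination argument was refined in [5, 11], and Mannel [10] replaced $n$ by the number of nonlinear equations for suitable $B_0$. The nonlinear estimates degenerate as that number grows. In Hilbert space, superlinear convergence is known for small compact initial errors; see Griewank [6] and Kelley and Sachs [7]. Lin, Ye and Zhang [8] give explicit bounds of the form $(C/\sqrt k)^k$. These guarantee the error $e^{-L}$ after $O(L/\log L)$ iterations.

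The Broyden Rank Reduction (BRR) method of van de Rotten and Verduyn Lunel [12] keeps the rank of $Q_k$ at most $p$ by deleting its $p$th singular value. Their convergence theorem applies as long as

$$\sigma_p(Q_k)\le\|s_k\|. \tag{1.1}$$

They propose to increase $p$ when such a test fails, an idea developed further by Ziani and Guyomarc'h [13]. In this analysis a deletion is an error to be tolerated. Yet the experiments in [12] occasionally show the reduced method ahead of the full one.

The opening example of [12] is

$$g_i(x)=x_i-\epsilon x_{i+1}^2\quad(i<n),\qquad g_n(x)=x_n,\qquad B_0=-I. \tag{1.2}$$

Here $B_0$ is a multiple of $J=g'(0)=I$, so the linearized problem is solved in two steps. Every further iteration and every further stored vector is due to the nonlinearity. This suggests our question.

*How many iterations, and how many significant singular values, can the nonlinearity alone force in arbitrary dimension? Does the answer change if the insignificant singular values are deleted?*

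We study the class in which $B_0-\lambda J$ has bounded rank for some $\lambda\ne0$. Fix $0<\alpha<1$ and call a singular value of $Q_k$ significant if it exceeds $\|s_k\|^\alpha$. We obtain the following worst-case bounds for reaching the error $e^{-L}$.

| Method | Iterations | Significant singular values |
|---|---|---|
| Broyden, upper bound | $C\exp\sqrt{\log L\log\log L}$ | $C\exp\sqrt{\log L\log\log L}$ |
| Broyden, lower bound | $\exp(c\sqrt{\log L})$ | $\exp(c\sqrt{\log L})$ |
| Insignificant values deleted, upper bound | $C\log^2L$ | $C\log L$ (sharp) |

The upper bounds hold for regular runs, that is, runs with a uniform linear rate and bounded inverses. All runs starting near the zero are regular if $\|I-J^{-1}B_0\|<1/2$. For (1.2), where $\lambda=-1$, regularity remains a hypothesis. The lower bounds are proved in $\ell^2$ for $B_0=\lambda J$ with $|1-\lambda|<1/2$, and sharpness in the last row uses $\lambda\ne1$.

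Thus the dimension-free iteration count of the method of Broyden on this class is $\exp\big((\log L)^{1/2+o(1)}\big)$. It is smaller than every power of $L$ and larger than every power of $\log L$. Rank reduction brings it down to a power of $\log L$. The reason is that a singular value which is negligible when it is created becomes significant once the steps have shrunk, and it can then cost iterations.

Section 2 defines the methods. Section 3 treats the method with deletions and Section 4 the method of Broyden. Section 5 constructs the testfunctions that give the lower bounds, and Section 6 lists what remains open.

## 2 Definition of the threshold rank reduction method

Let $X$ be a real Hilbert space, for instance $\mathbb R^n$. We write $xy^T$ for the operator $v\mapsto\langle y,v\rangle x$ and $\|\cdot\|$ for the operator norm. Throughout we assume the following.

**Assumption 2.1** *The map $g$ is differentiable on an open ball $\mathcal D$ with centre $x^*$, $g(x^*)=0$, the operator $J=g'(x^*)$ has a bounded inverse, and*

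$$\|g'(x)-J\|\le\gamma\|x-x^*\|,\qquad x\in\mathcal D.$$

*Moreover, $J^{-1}B_0=\lambda I+K$ with $\lambda\ne0$ and $\operatorname{rank}K\le r$.*

We shrink $\mathcal D$ so that its radius is at most $1$ and at most $1/(\gamma\|J^{-1}\|)$.

**Definition 2.2** *Let $0<\alpha\le1$. A run is a sequence generated by*

$$s_k=-B_k^{-1}g(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=\widetilde B_k+(y_k-\widetilde B_ks_k)\frac{s_k^T}{s_k^Ts_k},$$

*where $y_k=g(x_{k+1})-g(x_k)$ and $\widetilde B_k=B_0+\widetilde Q_k$. Here $\widetilde Q_k$ arises from a singular value decomposition of $Q_k=B_k-B_0$ by deleting some of the terms with singular value at most $\|s_k\|^\alpha$. The run stops if $g(x_k)=0$. The **threshold rank reduction (TRR) method** deletes all these terms.*

Deleting nothing gives the method of Broyden. The BRR method is a run with $\alpha=1$ for as long as (1.1) holds. None of these methods uses $\lambda$ or $r$.

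Put

$$e_k=x_k-x^*,\qquad z_k=J^{-1}g(x_k),\qquad d_k=s_k/\|s_k\|,\qquad P_k=d_kd_k^T,$$

$$H_k=J^{-1}Q_k,\qquad G_k=K+H_k,\qquad F_k=I-J^{-1}B_k=(1-\lambda)I-G_k .$$

The nonlinearity enters through the defects $w_k=z_{k+1}-z_k-s_k$ and $\nu_k=w_k/\|s_k\|$. For iterates in $\mathcal D$ the mean value inequality gives

$$\tfrac12\|e_k\|\le\|z_k\|\le\tfrac32\|e_k\|,\qquad \|\nu_k\|\le\gamma\|J^{-1}\|\max\{\|e_k\|,\|e_{k+1}\|\}. \tag{2.1}$$

We have $\widetilde Q_k=Q_k\Pi_k$ for an orthogonal projection $\Pi_k$, and $\|Q_k-\widetilde Q_k\|\le\|s_k\|^\alpha$. Definition 2.2 yields

$$(F_k-I)s_k=z_k,\qquad z_{k+1}=F_ks_k+w_k, \tag{2.2}$$

$$F_{k+1}=\big(F_k+J^{-1}(Q_k-\widetilde Q_k)\big)(I-P_k)-\nu_kd_k^T, \tag{2.3}$$

$$H_{k+1}=H_k\Pi_k(I-P_k)+a_kd_k^T,\qquad a_k=(1-\lambda)d_k-Kd_k+\nu_k. \tag{2.4}$$

**Definition 2.3** *A run is **regular**, with constants $M\ge1$ and $\vartheta\in(0,1)$, if its iterates lie in $\mathcal D$ and*

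$$\|B_k^{-1}\|\le M,\qquad \|e_k\|\le M\vartheta^{k-j}\|e_j\|\quad(0\le j\le k).$$

The next lemma is the bounded deterioration argument of [3].

**Lemma 2.4** *If $\|F_0\|<1/2$, there is a $\delta>0$ such that all runs with $\|e_0\|\le\delta$ are well defined and regular. The numbers $\delta,M,\vartheta$ depend only on $\alpha$, $\gamma$, $\|F_0\|$, $\|J^{-1}\|$ and the radius of $\mathcal D$.*

**Proof** Choose $\|F_0\|<f<1/2$ and $f/(1-f)<\vartheta<1$. Suppose that $x_j\in\mathcal D$, $\|F_j\|\le f$ and $\|z_j\|\le\vartheta^j\|z_0\|$ for $j\le k$. Then $\|s_j\|\le\|z_j\|/(1-f)$. For small $\delta$, (2.1) gives $x_{k+1}\in\mathcal D$ and $\|\nu_j\|\le C\delta\vartheta^j$. By (2.2) and (2.3),

$$\|z_{k+1}\|\le(f+C\delta)\|s_k\|\le\vartheta\|z_k\|,\qquad \|F_{k+1}\|\le\|F_0\|+C\delta^\alpha\le f .$$

This closes the induction, and regularity follows from (2.1). □

In Sections 3 and 4 the run is regular. Positive constants $C,c,L_0$ may change from line to line. They depend only on $\alpha,\lambda,r,\gamma,M,\vartheta$ and on bounds for $\|B_0\|,\|J\|,\|J^{-1}\|$. By (2.1) we have $\|s_k\|+\|\nu_k\|\le C\|e_k\|$, and then (2.3) gives $\|F_k\|\le C$. Hence $\|s_k\|$, $\|z_k\|$ and $\|e_k\|$ agree up to constant factors. The iteration count is

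$$N(L)=\min\{k:\|e_k\|\le e^{-L}\}.$$

Regularity gives $N(L)\le CL$ for $L\ge1$.

We use three standard facts about operators of finite rank. The number $\sigma_{i+1}(T)$ is the distance from $T$ to the operators of rank at most $i$. One has $\sigma_{i+j+1}(ST)\le\sigma_{i+1}(S)\sigma_{j+1}(T)$. The $m$th exterior power satisfies $\|\wedge^mT\|=\sigma_1(T)\cdots\sigma_m(T)$. For any bounded operator, $\|\wedge^mT\|\le\|T\|^m$.

## 3 Convergence of the threshold rank reduction method

**Theorem 3.1** *Let Assumption 2.1 hold and let $0<\alpha<1$. Every regular run of the TRR method satisfies, for $L\ge L_0$,*

$$N(L)\le C\log^2L,\qquad \max_{k\le N(L)}\operatorname{rank}Q_k\le C\log L .$$

We divide the run into phases, in each of which the number of correct digits grows by a fixed factor. Within a phase the run stays close to a run on a linear problem, and so the length of the phase is controlled by the singular values of $G_k$. The two lemmas that make this precise do not depend on the deletion rule.

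A *linear run* is a sequence satisfying

$$(\bar F_j-I)\bar s_j=\bar z_j,\qquad \bar z_{j+1}=\bar F_j\bar s_j,\qquad \bar F_{j+1}=\bar F_j-\frac{\bar z_{j+1}\bar s_j^T}{\|\bar s_j\|^2}=\bar F_j(I-\bar P_j),$$

continued as long as $\bar s_j\ne0$. Define

$$\omega_m(F,x)=x\wedge Fx\wedge\dots\wedge F^{m-1}x .$$

This product does not change if $F$ is replaced by $F+tI+xy^T$, because each factor changes by a combination of the earlier ones. (In control theory this is the invariance of controllability under feedback.) The next lemma is a quantitative form of the dimension count in [4, 5, 11].

**Lemma 3.2** *Consider a linear run in which $\bar F_j$, $\bar F_j-I$ and $(\bar F_j-I)^{-1}$ have norm at most $\Gamma\ge1$. Put $\Omega_m=\|\omega_m(\bar F_0,\bar s_0)\|$.*

*(i) If $\Omega_m>0$, then $\bar s_0,\dots,\bar s_{m-1}$ are nonzero and $\Omega_m\le\Gamma^{m^2}\prod_{j<m}\|\bar s_j\|$.*

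*(ii) If $\bar s_0,\dots,\bar s_{2m-2}$ are nonzero, then $\prod_{j<m}\|\bar s_{2j}\|\le\Gamma^{2m^2}\Omega_m$.*

**Proof** The invariance just mentioned gives

$$\wedge^i(\bar F_{j+1}-I)\,\omega_i(\bar F_{j+1},\bar s_{j+1})=\omega_i(\bar F_j,\bar z_{j+1})=\wedge^i\bar F_j\,\omega_i(\bar F_j,\bar s_j). \tag{3.1}$$

Put $\xi=\omega_i(\bar F_0,\bar z_1)$, so that $\Omega_{i+1}=\|\bar s_0\wedge\xi\|$. By (3.1),

$$\Omega_{i+1}\le\Gamma^i\|\bar s_0\|\,\|\omega_i(\bar F_1,\bar s_1)\|,$$

and (i) follows by induction.

Applying (3.1) twice gives $\omega_i(\bar F_2,\bar s_2)=(\wedge^iT)\xi$, where

$$T=(\bar F_2-I)^{-1}(\bar F_1-I)^{-1}\bar F_1 .$$

Since $T=T(I-\bar P_0)$ and $\|\bar s_0\|\,\|\wedge^i(I-\bar P_0)\xi\|=\|\bar s_0\wedge\xi\|$, we obtain

$$\|\bar s_0\|\,\|\omega_i(\bar F_2,\bar s_2)\|\le\Gamma^{3i}\Omega_{i+1}.$$

Induction gives (ii). □

For $0<\beta\le1/4$ define the *phase*

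$$I(L)=\{k:\ N(L)\le k<N((1+\beta)L)\},$$

which may be empty. With $k_0=N(L)$, every $k\in I(L)$ satisfies

$$e^{-\beta L}\le\|e_k\|/\|e_{k_0}\|\le M\vartheta^{k-k_0},\qquad\text{hence}\qquad k-k_0\le C(1+\beta L). \tag{3.2}$$

Suppose that $\eta>0$ and that nonnegative numbers $\delta_k$ satisfy, within the phase,

$$\delta_{k_0}=0,\qquad \delta_{k+1}\le C(\delta_k+\eta)\frac{\|e_k\|}{\|e_{k+1}\|}. \tag{3.3}$$

Since $\|e_k\|/\|e_{k+1}\|\ge1/M$, the same inequality holds for $\delta_{k+1}+\eta$ with a larger $C$. Multiplying these inequalities and using (3.2), we find

$$\delta_k\le C\eta e^{C\beta L},\qquad k\in I(L), \tag{3.4}$$

with $C$ independent of $\beta$.

**Lemma 3.3** *For all sufficiently small $\beta$, all $L\ge L_0$ and all $p\ge1$, every regular run has the following property. If $I(L)$ contains more than $4p$ indices, then*

$$\sigma_{p+1}(G_{N(L)})\ge c\,e^{-L/p}.$$

**Proof** Start a linear run at the index $k_0=N(L)$ with $\bar F_{k_0}=F_{k_0}$ and $\bar z_{k_0}=z_{k_0}$. Put

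$$\delta_k=\|F_k-\bar F_k\|+\|z_k-\bar z_k\|/\|z_k\| .$$

While $\delta_k$ is below a suitable constant, we have $\|(\bar F_k-I)^{-1}\|\le C$ and

$$\|s_k-\bar s_k\|\le C\delta_k\|s_k\|\le\tfrac12\|s_k\|,\qquad \|P_k-\bar P_k\|\le C\delta_k .$$

In the phase, $\|\nu_k\|$ and $\|Q_k-\widetilde Q_k\|$ are at most $Ce^{-\alpha L}$. Therefore (2.2) and (2.3) give (3.3) with $\eta=e^{-\alpha L}$. Take $\beta$ so small that the right-hand side of (3.4) tends to zero as $L\to\infty$. For $L\ge L_0$, induction shows that these estimates hold throughout the phase.

Apply Lemma 3.2(ii) with $m=2p+1$. Writing $s=s_{k_0}$ and $G=G_{k_0}$, and using (3.2), we get

$$\|s\|^{2p+1}(ce^{-\beta L})^{2p}\le C^{p^2}\|\omega_{2p+1}(F_{k_0},s)\|=C^{p^2}\|\omega_{2p+1}(G,s)\| .$$

On the other hand, $\|\omega_{j+1}(G,s)\|\le\|s\|\,\sigma_1(G)\cdots\sigma_j(G)\,\|\omega_j(G,s)\|$. Since $\|G\|\le C$, this gives

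$$\|\omega_{2p+1}(G,s)\|\le C^{p^2}\|s\|^{2p+1}\sigma_{p+1}(G)^{p(p+1)/2}.$$

Hence $\sigma_{p+1}(G)\ge c\exp(-4\beta L/(p+1))\ge ce^{-L/p}$. □

**Proof (of Theorem 3.1)** We first show that a phase increases the rank by at most $r+2$. Let $I(L)$ be nonempty and $k_0=N(L)$. Put

$$\mathcal V=\operatorname{ran}K+\operatorname{ran}H_{k_0}+\mathbb Rz_{k_0},\qquad m=\dim\mathcal V\le\operatorname{rank}Q_{k_0}+r+1 .$$

Let $R$ be the orthogonal projection onto $\mathcal V^\perp$, and set

$$\delta_k=\|RH_k\|+\|Rz_k\|/\|z_k\| .$$

From $\lambda s_k=-z_k-Ks_k-H_ks_k$ and $RK=0$ we get $\|Rd_k\|\le C\delta_k$. Now (2.4) and $z_{k+1}=z_k+s_k+w_k$ give

$$\|RH_{k+1}\|\le C(\delta_k+e^{-L}),\qquad \|Rz_{k+1}\|\le C(\delta_k+e^{-L})\|z_k\| .$$

The deletions contribute no error here, since $\Pi_k$ acts from the right. Thus (3.3) holds with $\eta=e^{-L}$. For $k\in I(L)$ it follows that

$$\sigma_{m+1}(Q_k)\le\|J\|\,\|RH_k\|\le Ce^{-(1-C\beta)L},\qquad\text{whereas}\qquad \|s_k\|^\alpha\ge ce^{-\alpha(1+\beta)L}.$$

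Because $\alpha<1$, we can fix $\beta$ so small that Lemma 3.3 applies and $1-C\beta>\alpha(1+\beta)$. For $L\ge L_0$ the TRR method then retains at most $m$ terms. So $\operatorname{rank}Q_{k+1}\le m+1$ for all $k\in I(L)$, as claimed.

Let $L_i=(1+\beta)^iL_0$. By induction,

$$\operatorname{rank}Q_k\le N(L_0)+(r+2)i\qquad\text{for } k\le N(L_i).$$

Lemma 3.3 with $p=r+1+\operatorname{rank}Q_{N(L_i)}$ shows that $I(L_i)$ has at most $4p\le C(i+1)$ indices. Summing gives $N(L_i)\le C(i+1)^2$. Taking the least $i$ with $L_i\ge L$ proves both assertions. □

## 4 Convergence of the method of Broyden

Without deletions the rank may grow at every step. The following bound holds regardless.

**Theorem 4.1** *Let Assumption 2.1 hold and let $0<\alpha\le1$. Every regular run, in particular every regular run of the method of Broyden, satisfies*

$$N(L)\le C\exp\sqrt{\log L\,\log\log L},\qquad L\ge L_0 .$$

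In terms of the error, this says that

$$\|x_k-x^*\|\le\exp\Big(-k^{(\frac12-o(1))\log k/\log\log k}\Big).$$

By Lemma 3.3 we need upper bounds for the singular values of $G_k$. We shall show that they are controlled by the errors of much earlier iterates. The proof uses a displacement equation; see Beckermann and Townsend [1] for the general connection between such equations and singular value decay.

**Lemma 4.2** *For $L\ge L_0$ and $1\le p<N(L)$,*

$$\sigma_{2p+r+2}(G_{N(L)})\le\|e_p\|\exp(CL\log L/p).$$

**Proof** Let $k=N(L)\le CL$. Let $A,D,W:\mathbb R^k\to X$ have the columns $a_j$, $d_j$ and $\nu_j$ respectively, $0\le j<k$. Iterating (2.4) gives

$$H_j=\sum_{i<j}a_iq_{ij}^T,\qquad \|q_{ij}\|\le1 .$$

In particular $H_k=AY$ with $\|Y\|\le\sqrt k$. Define strictly upper triangular $k\times k$ matrices $V$ and $S$ by

$$V_{ij}=\langle q_{ij},d_j\rangle\quad(i<j),\qquad S_{j-1,j}=\|s_{j-1}\|/\|s_j\|,$$

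all other entries being zero.

By (2.2), $z_{j+1}/\|s_j\|=a_j-H_jd_j$, and this is column $j$ of $A(I-V)$. For $j\ge1$, column $j$ of $A(I-V)(I-S)$ is therefore $(z_{j+1}-z_j)/\|s_j\|=d_j+\nu_j$. Since $A=(1-\lambda)D-KD+W$, we obtain

$$AZ=\lambda W-KD+E,\qquad Z=I-(1-\lambda)(I-V)(I-S),$$

where $\operatorname{rank}E\le1$. The matrix $Z$ is upper triangular with diagonal entries $\lambda$. Thus $G_k=K+AY$ differs from $\lambda WZ^{-1}Y$ by an operator of rank at most $r+1$, and

$$\sigma_{2p+r+2}(G_k)\le|\lambda|\sqrt k\,\sigma_{p+1}(W)\,\sigma_{p+1}(Z^{-1}). \tag{4.1}$$

Dropping the first $p$ columns of $W$ shows that

$$\sigma_{p+1}(W)\le\sum_{p\le j<k}\|\nu_j\|\le C\|e_p\|.$$

Because $\|s_{j-1}\|/\|s_j\|\ge c$, the columns of $Z$ satisfy $1+\|Z_j\|\le C\sqrt k\,\|s_{j-1}\|/\|s_j\|$ for $j\ge1$. Also $\|Z_0\|=|\lambda|$. By Hadamard's inequality, for every $i$,

$$\|\wedge^iZ\|\le\prod_j(1+\|Z_j\|)\le(C\sqrt k)^k\frac{\|s_0\|}{\|s_{k-1}\|}\le e^{CL\log L},$$

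where we used $\|e_{k-1}\|>e^{-L}$. Consequently

$$\sigma_{p+1}(Z^{-1})^p\le\|\wedge^pZ^{-1}\|=|\lambda|^{-k}\|\wedge^{k-p}Z\|\le e^{CL\log L}.$$

Insert these bounds in (4.1). The factor $C\sqrt k$ is absorbed in the exponential because $p<k\le CL$. □

**Proof (of Theorem 4.1)** Fix $\beta$ as in Lemma 3.3. We claim that

$$N((1+\beta)L)\le N(L)+C\Big(N(t)+\frac{L\log L}{t}\Big),\qquad L\ge L_0,\quad 0<t\le L. \tag{4.2}$$

Put $p=N(t)+\lceil C_1L\log L/t\rceil$, and suppose that $I(L)$ has more than $4(2p+r+1)$ indices. Lemma 3.3 gives

$$\sigma_{2p+r+2}(G_{N(L)})\ge ce^{-L/p}.$$

As $\operatorname{rank}G_{N(L)}\le r+N(L)$, this forces $p<N(L)\le CL$. Since $p\ge N(t)$, Lemma 4.2 now yields

$$ce^{-L/p}\le Me^{-t}\exp(CL\log L/p).$$

Hence $t\le CL\log L/p$, with $C$ independent of $C_1$. This is impossible for large $C_1$, and (4.2) follows.

It remains to solve the recursion. Put $h=\log(1+\beta)$ and $\phi(u)=\sqrt{u\log u}$. The function $\phi$ is concave on $[2,\infty)$ and satisfies $\phi\phi'=(1+\log u)/2$. Let $u_0$ be large, and choose $C_2\ge1$ such that

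$$N(e^u)\le C_2e^{\phi(u)} \tag{4.3}$$

on $[2,u_0+h]$. Suppose that (4.3) holds on $[2,u]$ for some $u\ge u_0$. In (4.2) take

$$L=e^u,\qquad \log t=u-\phi(u)+2\log u\in[2,u].$$

Then $L\log L/t=e^{\phi(u)}/u$. By concavity, for large $u_0$,

$$\phi(\log t)\le\phi(u)-\phi'(u)\big(\phi(u)-2\log u\big)\le\phi(u)-\tfrac12\log u .$$

It follows that

$$N(e^{u+h})\le C_2e^{\phi(u)}(1+Cu^{-1/2})\le C_2e^{\phi(u+h)} .$$

The last inequality holds for large $u_0$, independently of $C_2$, because $\phi(u+h)-\phi(u)\ge c\sqrt{(\log u)/u}$. Induction in steps of length $h$ proves (4.3) for all $u\ge2$. □

## 5 Testfunctions

In this section $X=\ell^2$, with orthonormal basis $v_0,v_1,\dots$. We take

$$x^*=0,\qquad J=I,\qquad B_0=\lambda I,\qquad |1-\lambda|<\tfrac12 .$$

The parameter $\delta>0$ is small. In the constructions, constants depend only on $\lambda$, but the meaning of "large $L$" may depend on $\delta$.

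**Theorem 5.1** *Let $|1-\lambda|<1/2$. There is a $\gamma>0$ with the following property. For every sufficiently small $\delta$ there are a $C^\infty$ map $g:\ell^2\to\ell^2$, with $g(0)=0$ and $\|g'(x)-I\|\le\gamma\|x\|$, and a point $x_0$ with $\|x_0\|\le2\delta$, such that the run of the method of Broyden from $x_0$ and $B_0=\lambda I$ is regular and*

$$N(L)\ge\exp(c\sqrt{\log L})\qquad\text{for all large }L .$$

An R-order greater than one would give $N(L)=O(\log L)$. So this run has R-order one, even for $\lambda=1$.

### 5.1 Prescribing the iterates

We first construct the iterates and then interpolate. This is a familiar device in counterexamples for quasi-Newton methods; a recent example, concerning the Q-order of BFGS, is [9].

A *trajectory* of length $k\le\infty$ is a sequence $(s_j,z_j)_{0\le j\le k}$ with $s_j\ne0$ and

$$\lambda s_j+z_j+\sum_{i<j}\mu_{ij}z_{i+1}=0,\qquad \mu_{ij}=\frac{\langle s_i,s_j\rangle}{\|s_i\|^2}, \tag{5.1}$$

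such that $\|z_0\|\le\delta$ and the defects $w_j=z_{j+1}-z_j-s_j$ satisfy $\|w_j\|\le\|s_j\|^2$ for $j<k$.

Equation (5.1) says that $B_js_j=-z_j$, where

$$B_j=\lambda I+Q_j,\qquad Q_j=\sum_{i<j}z_{i+1}s_i^T/\|s_i\|^2.$$

So (2.2) and (2.3) hold, without deletions and with $\|\nu_j\|\le\|s_j\|$. For small $\delta$, the induction in Lemma 2.4 gives

$$\|I-B_j\|<\tfrac12,\qquad \|z_{j+1}\|\le\vartheta\|z_j\|,\qquad \tfrac23\|z_j\|\le\|s_j\|\le2\|z_j\|, \tag{5.2}$$

with $\vartheta<1$ depending only on $\lambda$.

**Lemma 5.2** *Every infinite trajectory consists of the steps and residuals of a regular run of the method of Broyden, with $\|x_0\|\le2\delta$, for a differentiable map with $g(0)=0$ and $\|g'(x)-I\|\le\gamma\|x\|$. Here $\gamma$ depends only on $\lambda$. If $\|w_j\|\le\|s_j\|^{j+2}$ for all $j$, then $g$ can be taken $C^\infty$.*

**Proof** Put $x_k=-\sum_{j\ge k}s_j$ and $\rho_k=z_k-x_k=-\sum_{j\ge k}w_j$. By (5.2), $\|\rho_k\|\le C\|z_k\|^2$, and so $\|x_k\|=(1+O(\delta))\|z_k\|$. For small $\delta$ we thus have $\|x_{k+1}\|\le\frac{1+\vartheta}2\|x_k\|$. The closed balls with centres $x_k$ and radii $\kappa\|x_k\|$, where $\kappa=(1-\vartheta)/8$, are disjoint.

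Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$, and set

$$g(x)=x+\sum_k\psi\Big(\frac{\|x-x_k\|^2}{\kappa^2\|x_k\|^2}\Big)\rho_k .$$

Then $g(x_k)=z_k$, so the method of Broyden reproduces the trajectory. The $m$th derivative of the $k$th term is bounded by $C_m\|\rho_k\|/\|x_k\|^m$. Since the supports are disjoint, we get $\|g(x)-x\|\le C\|x\|^2$ and $\|g'(x)-I\|\le\gamma\|x\|$. The run is regular by (5.2).

Under the stronger hypothesis, $\|\rho_k\|\le C(3\|x_k\|)^{k+2}$. The series of $m$th derivatives then converges uniformly for every $m$. □

### 5.2 A function on which the method of Broyden is slow

We shall almost double the length of a trajectory while multiplying its number of digits only by a polynomial in that length. The key is to use the steps as free parameters. Then (5.1) is a linear system for the residuals, and $Q_k$ is a rational function of the steps whose degree is polynomial in $k$.

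For a trajectory of finite length $k$ put

$$\ell=\max_{j\le k}\log\frac1{\|s_j\|},\qquad \chi=\max_{j<k}\frac{\|w_j\|}{\|s_j\|^{j+2}} .$$

By (5.2), $e^{-\ell}\le2\delta\vartheta^k$. In particular $k\le C\ell$, and $\ell$ is large when $\delta$ is small.

**Lemma 5.3** *Let a trajectory of length $k\ge2$ satisfy $\chi\le3/4$ and $\|z_0\|\le3\delta/4$. Then there is a trajectory of length $2k-1$ whose vectors $s_j,z_j$ with $j\le k$ differ from the given ones by at most $e^{-(k+4)\ell}$, and whose parameters satisfy*

$$\chi'\le\chi+e^{-\ell},\qquad \ell'\le Ck^5\ell .$$

**Proof** Deform the steps along the line

$$s_j(t)=(1-t)s_j+tv_j\quad(j<k),\qquad s_k(t)=(1-t)s_k+tv_0 .$$

Define $z_j(t)$ by (5.1), that is,

$$[z_0(t),\dots,z_k(t)]\,T(t)=-\lambda[s_0(t),\dots,s_k(t)].$$

Here $T(t)$ is the upper triangular matrix obtained from the identity by adding $\mu_{ij}(t)$ in position $(i+1,j)$ for $i<j$.

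*Small $t$.* By (5.2), $|\mu_{ij}(0)|\le3$. The identity $B_{j-1}s_j=-(1+\mu_{j-1,j})z_j$ gives $|1+\mu_{j-1,j}(0)|\ge1/3$. Hence $\|T(0)^{-1}\|\le C^k\le e^{C\ell}$. For $0\le t\le e^{-2\ell}$ we have $|\mu_{ij}(t)-\mu_{ij}(0)|\le Cte^{\ell}$.

Put $h=e^{-C_1k\ell}$ with $C_1$ large. For $t\in[0,h]$ the matrix $T(t)$ is then invertible, and every $s_j$ and $z_j$ moves by at most $e^{-(k+4)\ell}$. Every $w_j$ moves by at most three times this amount. For $j<k$ the number $\|s_j\|^{j+2}$ is at least $e^{-(k+1)\ell}$, and it changes by a factor $1+O(ke^{-(k+3)\ell})$. So $\chi$ increases by at most $e^{-\ell}$, and the deformed sequence is a trajectory.

*Choice of $t$.* Consider the rational function

$$\Delta(t)=\det\big(\langle v_i,Q_k(t)^js_k(t)\rangle\big)_{0\le i,j<k}.$$

At $t=1$ all $\mu_{ij}$ vanish except $\mu_{0k}=1$. Since $k\ge2$, we get $\det T(1)=1$ and $z_j(1)=-\lambda v_j$ for $j<k$. Therefore $Q_k(1)v_j=-\lambda v_{j+1}$ for $j\le k-2$, and

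$$|\Delta(1)|=\lambda^{k(k-1)/2}\ge2^{-k^2}.$$

Let $\pi(t)=\prod_{i<k}\|s_i(t)\|^2$ and $b=\det(\pi T)$. The entries of $\pi T$ are polynomials of degree at most $2k$. Because $bT^{-1}=\pi\operatorname{adj}(\pi T)$, the operator $bQ_k$ is a polynomial in $t$ of degree at most $Ck^2$. Consequently

$$\Phi=b^{k(k-1)/2}\Delta$$

is a polynomial of degree at most $Ck^4$, and $\Phi(1)=\Delta(1)$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$|\Phi(1)|\le(4/h)^{\deg\Phi}\max_{[0,h]}|\Phi| .$$

On $[0,h]$ we have $\pi\le1$ and $|b|\le5^k$. Hence there is a $t\in[0,h]$ with

$$|\Delta(t)|\ge\exp(-Ck^5\ell).$$

*Continuation.* Fix this $t$, and continue the deformed trajectory with zero defects. The continuation is a linear run, and (5.2) allows $\Gamma=2$ in Lemma 3.2. Moreover,

$$\|\omega_k(F_k,s_k)\|=\|\omega_k(Q_k,s_k)\|\ge|\Delta(t)| .$$

By Lemma 3.2(i), the steps $s_k,\dots,s_{2k-1}$ are nonzero and the product of their norms is at least $2^{-k^2}|\Delta(t)|$. Each norm is at most $1$, so each is at least $\exp(-Ck^5\ell)$. □

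**Proof (of Theorem 5.1)** Begin with the trajectory of length $2$ determined by

$$z_0=\tfrac12\delta v_0,\qquad w_0=\tfrac12\|s_0\|^2v_1,\qquad w_1=\tfrac12\|s_1\|^3v_2 .$$

Its residuals are nonzero, because each defect introduces a new direction, and it has $\chi=1/2$.

Apply Lemma 5.3 repeatedly. At stage $i$ the length is $k_i=2^i+1$, and $e^{-\ell_i}\le2\delta\vartheta^{k_i}$. The total increase of $\chi$ is therefore at most $C\delta$, and the total displacement of $z_0$ is at most $C\delta^6$. For small $\delta$ the hypotheses of the lemma hold at every stage.

At stage $i$ each existing step changes by a relative amount at most $e^{-\ell_i}$. Thus the trajectories converge, term by term, to an infinite trajectory with

$$\|w_j\|\le\|s_j\|^{j+2}\quad\text{for all }j,\qquad \|s_j\|\ge\tfrac12e^{-\ell_i}\quad\text{for }j\le k_i .$$

Lemma 5.2 supplies $g$ and $x_0$, and we have $N(L)>2^i$ whenever $L>\ell_i+C$. Finally, $\ell_{i+1}\le Ck_i^5\ell_i$ gives $\log\ell_i\le\log\ell_0+Ci^2$. The theorem follows. □

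**Corollary 5.4** *Fix $0<\alpha<1$, and take $g,x_0,B_0$ from Theorem 5.1 with $\delta$ sufficiently small. For all large $L$:*

*(i) The TRR method reaches the error $e^{-L}$ in $O(\log^2L)$ iterations, with update matrices of rank $O(\log L)$.*

*(ii) The method of Broyden needs at least $\exp(c\sqrt{\log L})$ iterations. For some $k\le N(L)$ its update matrix has at least $\exp(c\sqrt{\log L})$ singular values greater than $\|s_k\|^\alpha$.*

**Proof** Since $\gamma$ does not depend on $\delta$, part (i) follows from Lemma 2.4 and Theorem 3.1.

For (ii), cover the indices $N(L_0)\le k<N(L)$ by $O(\log L)$ phases $I(L')$ with $L_0\le L'\le L$. By Theorem 5.1, one of them has more than $4p$ indices, where $p=\lceil\exp(c\sqrt{\log L})\rceil$ with a smaller $c$. Its parameter satisfies $L'\ge cp$. At $k=N(L')$, Lemma 3.3 gives $\sigma_{p+1}(Q_k)\ge ce^{-L'/p}$. For large $L$ this exceeds $\|s_k\|^\alpha$, which is at most $Ce^{-\alpha L'}$. □

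**Remark 5.5** The example also restricts bounds that are uniform over the spaces $\mathbb R^n$. By (5.1), $z_j$ lies in the span of $s_0,\dots,s_j$. Restrict $g$ to an $n$-dimensional subspace containing $x_0,\dots,x_{n-1}$, and project its values orthogonally onto that subspace. The resulting problem has the same constant $\gamma$ and the same first $n$ Broyden iterates.

### 5.3 A function that attains the memory bound

**Proposition 5.6** *Let $0<|1-\lambda|<1/2$ and $0<\alpha<1$. There is a problem on $\ell^2$ satisfying Assumption 2.1, with $J=I$ and $B_0=\lambda I$, and a regular TRR run for which $\operatorname{rank}Q_{N(L)}\ge c\log L$ for all large $L$.*

**Proof** Take the trajectory with $z_0=\delta v_0$, $w_{2i}=0$ and $w_{2i+1}=\|s_{2i+1}\|^2v_{i+1}$. By induction, $B_{2i}v_i=\lambda v_i$, $B_{2i+1}v_i=v_i$, both $s_{2i}$ and $s_{2i+1}$ are multiples of $v_i$, and

$$z_{2i}=\zeta_iv_i,\qquad z_{2i+1}=(1-\lambda^{-1})\zeta_iv_i,\qquad \zeta_{i+1}=(1-\lambda^{-1})^2\zeta_i^2 .$$

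For the map of Lemma 5.2 we therefore have $N(L)\ge c\log L$ for large $L$.

The operator $Q_k$ vanishes on $v_i$ for $i\ge\lceil k/2\rceil$. For the other $i$ we have $Q_kv_i=(1-\lambda)v_i+t_iv_{i+1}$ with $|t_i|\le2\delta$. So $Q_k$ has rank $\lceil k/2\rceil$, and its nonzero singular values are at least $|1-\lambda|-2\delta$. For small $\delta$ this exceeds $(2\delta)^\alpha\ge\|s_k\|^\alpha$. The TRR method deletes nothing and follows the same trajectory. □

## 6 Conclusion

When $B_0$ is a nonzero multiple of the Jacobian up to bounded rank, the worst-case iteration count over regular runs of the method of Broyden, in unbounded dimension, is $\exp\big((\log L)^{1/2+o(1)}\big)$. Deleting all singular values up to $\|s_k\|^\alpha$, with $\alpha<1$, lowers the count to $O(\log^2L)$ and the memory to $O(\log L)$ vectors. In this sense the small singular values that the method of Broyden keeps are harmful.

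Several points remain open.

- The exponents in Theorems 4.1 and 5.1 differ by a factor of order $\sqrt{\log\log L}$.
- We have not shown that the iteration bound in Theorem 3.1 is sharp.
- For the threshold (1.1) itself, where $\alpha=1$, we have proved only the bound of Theorem 4.1.
- For the scaling $\lambda=-1$ of example (1.2), regularity is assumed and not proved.

The results are asymptotic in the accuracy, and we do not claim that they account for the finite-precision experiments in [12].

## References

[1] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38:1227–1248, 2017.

[2] C.G. Broyden. A class of methods for solving nonlinear simultaneous equations. *Math. Comput.*, 19:577–593, 1965.

[3] C.G. Broyden, J.E. Dennis, and J.J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12:223–245, 1973.

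[4] D.M. Gay. Some convergence properties of Broyden's method. *SIAM J. Numer. Anal.*, 16:623–630, 1979.

[5] R.R. Gerber and F.T. Luk. A generalized Broyden's method for solving simultaneous linear equations. *SIAM J. Numer. Anal.*, 18:882–890, 1981.

[6] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.*, 24:684–705, 1987.

[7] C.T. Kelley and E.W. Sachs. A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.*, 1:146–150, 1991.

[8] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.

[9] B. Liu, C. Li, and Z. Wen. The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596, 2026.

[10] F. Mannel. On the order of convergence of Broyden's method: faster convergence on mixed linear–nonlinear systems of equations and a conjecture on the q-order. *Calcolo*, 58, 2021.

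[11] D.P. O'Leary. Why Broyden's nonsymmetric method terminates on linear equations. *SIAM J. Optim.*, 5:231–235, 1995.

[12] B. van de Rotten and S. Verduyn Lunel. A limited memory Broyden method to solve high-dimensional systems of nonlinear equations. Report, Mathematical Institute, Universiteit Leiden.

[13] M. Ziani and F. Guyomarc'h. An autoadaptative limited memory Broyden's method to solve systems of nonlinear equations. *Appl. Math. Comput.*, 205:202–211, 2008.
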